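\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\clip}{clip}

\title{Generalization Error of Sparse Mixture-of-Experts:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sparse Mixture-of-Experts (SMoE) predicts with a weighted average of $k$ out of $T$ experts, chosen for each input by a router. Zhao, Wang and Wang (2024) state a generalization bound for this model in terms of the Rademacher complexity of one expert and the Natarajan dimension of the router's selections. That bound cannot be proved at its stated strength, because it is false. We give examples in which it tends to zero while empirical risk minimization overfits by a constant. We then prove a corrected bound. It keeps the original sparsity term, multiplies the expert term by $T$ (or by $\sqrt T$ under a distribution-free complexity bound), and adds a term for learning the mixing weights. Both changes are necessary, and both factors have optimal order. The proof has three short steps and rests on writing a soft mixture as an average of models that use one expert per input.
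\end{abstract}

\section{Introduction}

An SMoE \cite{shazeer} stores many experts but evaluates only a few on each input, so it can grow at little computational cost. It is natural to ask whether the statistical cost is also small. The main theorem of Zhao, Wang and Wang \cite{zww} says that it is. Their bound charges for a single expert, and for a given router dimension it depends on $T$ only logarithmically.

Their argument fails in their Lemma 5, where the weights assigned to the individual sample points are replaced by one weight vector shared by all points. A supremum over shared weights does not dominate one over input-dependent weights. The gap cannot be filled, so \textbf{the short proof given here is of a corrected statement, not of the original one}. Our results are as follows.

\begin{itemize}
\item The original bound is \textbf{false for two independent reasons} (Theorem~\ref{thm:false}). Different experts can fit different parts of the sample. Also, when $k\ge2$, the mixing weights can fit the sample even if the selected experts never change.
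\item A \textbf{corrected bound} holds for arbitrary router classes and arbitrary bounded expert classes (Theorem~\ref{thm:main}). When the selection determines the weights, as it does for $k=1$, it needs only the original hypotheses and differs only in the coefficient of the expert term, up to absolute constants.
\item The \textbf{proof is short}. After the textbook Rademacher bound, it works on one fixed sample and uses one auxiliary lemma twice. It needs no tail estimates on a doubled sample, covering numbers, chaining or vector contraction.
\end{itemize}

\subsection{Related Work}

\textbf{Generalization of Mixtures of Experts:} The model goes back to Jacobs et al.\ \cite{jacobs}. Azran and Meir \cite{azran} bounded the risk of dense mixtures using the complexity of the gates and the sum of the complexities of the experts. Akretche et al.\ \cite{akretche} obtained logarithmic dependence on $T$ for stochastic gates whose dependence on the input is restricted. The bound of \cite{zww} is used again in \cite{zhao2} and quoted in \cite{polson}. We retain its idea of counting selections by Natarajan's lemma.

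The closest recent work is by Ghosh, Nguyen and Rinaldo \cite{ghosh}, on least squares with Lipschitz-parametrized gates and experts. They fix the sample, split the routers by selection pattern, and cover each piece. They also prove a minimax lower bound linear in $T$ and contrast it with \cite{zww}. Their construction sends disjoint groups of inputs to different experts, which is also the mechanism of Theorem~\ref{thm:false}(a,b). Our examples lie in the exact setting of \cite{zww}, and our upper bound needs no parametrization.

\medskip\noindent
\textbf{Origins of the Proof Tools:} Lemma~\ref{lem:union} is a bounded version of an inequality of Maurer, Pontil and Romera-Paredes \cite{maurer}. Lefakis, Zadorozhnyi and Blanchard \cite{lefakis} combined that inequality with a decomposition over leaves to analyze regression trees, and our treatment of hard routing follows theirs. Square-root dependence on the number of pieces appears there and in Lauer \cite{lauer}. Sampling an index by racing exponential variables is the classical Gumbel-max trick (see \cite{maddison}), and it is standard that averaging does not increase Rademacher complexity. We combine these two facts to reduce soft routing to hard routing.

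\section{Preliminaries}

\textbf{Setup:} Let $\cD$ be a distribution on $\cX\times\{\pm1\}$, where $\cX\subseteq\R^d$, and let $S=((x_i,y_i))_{i=1}^m\sim\cD^m$. The loss $\ell:\{\pm1\}\times\R\to[0,1]$ is $C$-Lipschitz in its second argument. Put
\[
L_S(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i)),\qquad L_\cD(f)=\E\,\ell(y,f(x)).
\]
The generalization error of $f$ is $|L_S(f)-L_\cD(f)|$. As usual, suprema over function classes are assumed measurable in $S$.

\subsection{Notations for Sparse Mixture-of-Experts}

A \emph{router} $a$ maps each input to a probability vector in $\R^T$ with exactly $k$ nonzero entries. The support of $a(x)$ is its \emph{mask} at $x$. A \emph{top-$k$ softmax router} selects the $k$ largest coordinates of a logit vector $g(x)$, with ties going to smaller indices, and gives them weights proportional to $e^{g(x)_j}$.

\begin{definition}
For a router class $\cA$ and a class $\cH$ of real-valued experts, let
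\[
\cF=\Big\{x\mapsto\sum_{j=1}^T a(x)_j\,h_j(x)\;:\;a\in\cA,\ h_1,\dots,h_T\in\cH\Big\}.
\]
\end{definition}

\subsection{Complexity Metrics and Main Proof Tools}

\begin{definition}[Rademacher complexity]
Let $\sigma_i$ be independent uniform signs. For $V\subseteq\R^m$ put $r(V)=\E_\sigma\sup_{v\in V}\frac1m\sum_i\sigma_iv_i$. For a function class $Q$, write $r_S(Q)$ for $r$ of its set of value vectors on $S$, and $\cR_m(Q)=\E_S\,r_S(Q)$. Let $\rho\in[0,\infty]$ be the least number such that
\[
\E_\sigma\sup_{h\in\cH}\sum_{i=1}^n\sigma_ih(x_i)\le\rho\sqrt n
\qquad\text{for all }1\le n\le m\text{ and }x_1,\dots,x_n\in\cX.
\]
In particular, $\cR_m(\cH)\le\rho/\sqrt m$.
\end{definition}

\begin{definition}[Natarajan dimension]
A class of maps \emph{shatters} a finite set $X$ if one can fix two distinct labels at each point of $X$ so that all $2^{|X|}$ choices between them are realized by the class. Its Natarajan dimension is the largest size of a shattered set. As in \cite{zww}, $d_N$ is the Natarajan dimension of the masks of $\cA$.
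\end{definition}

The number $d_N$ carries no information about the weights inside a mask. We measure them by a second Natarajan dimension.

\begin{definition}[Weight dimension]
For $t\in(0,\infty)^T$, let $\pi_{a,t}(x)$ be the smallest index $j$ maximizing $a(x)_j/t_j$. Let $d_W$ be the largest size of a set $X$ shattered by $\{\pi_{a,t}:a\in\cA'\}$, for some $t$ and some $\cA'\subseteq\cA$ whose members have the same masks on $X$.
\end{definition}

If the input and the mask determine the weights, then $d_W=0$. This covers $k=1$, uniform weights, and a frozen router.

We use four textbook facts, none of which concerns mixtures.
\begin{enumerate}
\item[(F1)] For a class $Q$ of $[0,1]$-valued functions, with probability at least $1-\delta$, the sample mean of every $q\in Q$ is within $2\cR_m(Q)+\sqrt{\log(2/\delta)/(2m)}$ of its expectation. (Apply \cite[Theorem 3.3]{mohri} to $Q$ and $1-Q$.)
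\item[(F2)] Applying a $C$-Lipschitz function to each coordinate of $V$, possibly a different one for each coordinate, multiplies $r(V)$ by at most $C$ \cite[Lemma 26.9]{ssbd}.
\item[(F3)] A class of maps from at most $m$ points to $K$ labels, with Natarajan dimension at most $D$, has at most $(mK^2)^D$ members \cite[Lemma 29.4]{ssbd}.
\item[(F4)] If $Z$ is a function of $m$ independent variables, and changing one of them changes $Z$ by at most $c$, then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2mc^2/8}$ for $\lambda>0$ \cite[proof of Theorem 6.2]{blm}.
\end{enumerate}

\section{Main Results}

Write
\[
\Lambda=2kd_N\Big(1+\log\frac Tk\Big)+d_N\log(2m),
\qquad
M=2\sqrt{\frac{\Lambda+\log(4/\delta)}{2m}}.
\]
In this notation, Theorem 1 of \cite{zww} is the following assertion.

\begin{claim}
With probability at least $1-\delta$, the generalization error over $\cF$ is $O\big(4C\cR_m(\cH)+M\big)$.
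\end{claim}

\begin{theorem}[The Claim is false]\label{thm:false}
In each case below there is a problem with $C=1$, experts bounded by $1$, top-$k$ softmax routers and $d_N=0$, in which, with probability at least $1/5$, every empirical risk minimizer has generalization error at least $1/12$.
\begin{enumerate}
\item[(a)] For any $1\le k\le T$ and $m=Tn$ with $n\ge T$, one can have $d_W=0$ and $\cR_m(\cH)\le2/T$.
\item[(b)] For any $1\le k\le T$ and $m=Tn$ with $n\ge1$, one can have $d_W=0$ and $\rho/\sqrt m\le1/\sqrt T$.
\item[(c)] For any $2\le k\le T$ and any $m$, one can have $\rho\le1$. Here even $\cA$ itself, with whole weight vectors as labels, has Natarajan dimension at most $1$.
\end{enumerate}
\end{theorem}

Take $\delta=1/10$. The claimed bound tends to zero as $T\to\infty$ in (a) and (b), and as $m\to\infty$ in (c). By (b), using worst-case Rademacher complexity does not rescue the Claim. By (c), neither does letting the hidden constant depend on $T$ and $k$, nor reading $d_N$ as the dimension of $\cA$ itself.

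\begin{theorem}[Corrected bound]\label{thm:main}
Suppose that $|h|\le B$ for all $h\in\cH$. With probability at least $1-\delta$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:main}
|L_S(f)-L_\cD(f)|\le
2C\min\Big\{T\cR_m(\cH),\ \rho\sqrt{\frac Tm}\Big\}
+2CB\sqrt{\frac{2d_W\log(mk^2)}{m}}+\frac32M .
\end{equation}
If $d_W=0$, the middle term is absent and the experts need not be bounded.
\end{theorem}

The three parts of Theorem~\ref{thm:false} show, respectively, that $T$ cannot be replaced by $o(T)$ in \eqref{eq:main}, that $\sqrt T$ cannot be replaced by $o(\sqrt T)$, and that the middle term cannot be deleted. The proofs are in Appendices~\ref{app:false} and~\ref{app:main}.

\subsection{Application to Neural Networks}

For neural routers, one argument bounds both dimensions. It is given in Appendix~\ref{app:nn}.

\begin{lemma}\label{lem:router}
Let $\cA$ consist of top-$k$ softmax routers whose logits come from a fixed ReLU architecture with $p$ parameters, one for each edge and one bias for each unit. Then $d_N,d_W=O(p^2)$.
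\end{lemma}

\begin{lemma}[{Golowich, Rakhlin and Shamir \cite[Theorem 1]{grs}}]\label{lem:expert}
Suppose $\|x\|_2\le c$ on $\cX$. Let $\cH$ consist of depth-$L$ ReLU networks without biases whose weight matrices have Frobenius norms at most $K_1,\dots,K_L$. Then $\rho\le(\sqrt{2L\log2}+1)\,c\prod_iK_i$.
\end{lemma}

These experts are bounded by $B=c\prod_iK_i$, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}
For the routers of Lemma~\ref{lem:router} and the experts of Lemma~\ref{lem:expert}, with probability at least $1-\delta$, every $f\in\cF$ has generalization error
\[
O\left(CB\sqrt{\frac{TL+p^2\log(mk^2)}{m}}
+\sqrt{\frac{kp^2(1+\log\frac Tk)+p^2\log(2m)+\log(4/\delta)}{m}}\right).
\]
\end{corollary}

\paragraph{Remark on Sparsity Awareness:}
The factor $k(1+\log(T/k))$ remains valid as a bound on the cost of learning the mask. A small $k$ does not offset a large $T$, however, since Theorem~\ref{thm:false}(a,b) holds for every $k$. This agrees with the conclusion of \cite{ghosh} for regression.

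\section{Conclusion}

The bound of \cite{zww} accounts for learning which experts to select. It omits the costs of fitting the experts separately and of learning their weights. Once these are included, a model-agnostic bound follows by fixing the masks, reducing to hard routing, and summing over the experts.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:false}}\label{app:false}

Let $x$ be uniform on a set $X$ of $m$ points, and let $y$ be an independent uniform sign. Use the loss $\ell(y,u)=\frac12-y\clip(u)$, where $\clip$ is the projection onto $[-\frac12,\frac12]$. By Lemma~\ref{lem:noise} below, it suffices to arrange that
\begin{equation}\label{eq:fit}
\text{for every }s:X\to\{\pm1\}\text{, some }f\in\cF\text{ has }s(x)f(x)\ge\tfrac12\text{ on }X.
\end{equation}
Since the experts are bounded by $1$, this inequality holds at $x$ whenever an expert with value $s(x)$ receives weight at least $3/4$.

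For (a) and (b), arrange $X$ in $T$ rows and $n$ columns. Let $\cA$ contain a single router, whose $j$th logit is $\log(3T)$ on row $j$ and $0$ elsewhere. Then $d_N=d_W=0$. On row $j$, expert $j$ has weight $3T/(3T+k-1)\ge3/4$. So \eqref{eq:fit} holds provided that $\cH$ realizes every sign pattern on each single row. Both of the following classes do.

\medskip\noindent
\textbf{(a)} Let $\cH$ consist of all $[-1,1]$-valued functions that vanish outside some single row. Let $N_j$ count the sample points in row $j$, so that $\E N_j=n$ and $\operatorname{Var}N_j\le n$. Then
\[
m\cR_m(\cH)\le\E\max_jN_j\le n+\Big(\sum_j\operatorname{Var}N_j\Big)^{1/2}\le n+\sqrt{Tn}\le2n .
\]
Hence $\cR_m(\cH)\le2/T$.

\medskip\noindent
\textbf{(b)} Let $\cH$ consist of all $[-1,1]$-valued functions that are constant on each column and vanish off $X$. For any $q$ points, of which $q_c$ lie in column $c$,
\[
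\E\sup_{h\in\cH}\sum_{i=1}^q\sigma_ih(x_i)
=\sum_{c=1}^n\E\Big|\sum_{i:\,x_i\in\text{column }c}\sigma_i\Big|
\le\sum_{c=1}^n\sqrt{q_c}\le\sqrt{nq}.
\]
Hence $\rho\le\sqrt n=\sqrt{m/T}$.

\medskip\noindent
\textbf{(c)} Let $\cH$ consist of the two constants $\pm1$, so that $\rho\le1$. List the sign patterns on $X$ as $s_1,\dots,s_{2^m}$ and extend them by $+1$ off $X$. Router number $q$ gives logit $\log(3T+q)$ to expert $1$ where $s_q=1$, and to expert $2$ where $s_q=-1$. All other logits are $0$. Since $k\ge2$, the mask is always $\{1,\dots,k\}$, so $d_N=0$.

The favored expert has weight $(3T+q)/(3T+q+k-1)\ge3/4$, so choosing $h_1=1$ and $h_2=-1$ gives \eqref{eq:fit}. This largest weight is strictly increasing in $q$, so distinct routers differ at every input. Shattering two points would require two distinct routers that agree at one of them. Thus $\cA$ has Natarajan dimension at most $1$. \qed

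\begin{lemma}\label{lem:noise}
If \eqref{eq:fit} holds, then with probability at least $1/5$ every empirical risk minimizer has generalization error at least $1/12$.
\end{lemma}

\begin{proof}
Put $Y_x=\sum_{i:x_i=x}y_i$. Every $f$ has $L_\cD(f)=\frac12$ and $L_S(f)=\frac12-\frac1m\sum_xY_x\clip(f(x))$. By \eqref{eq:fit}, every minimizer therefore has generalization error $G=\frac1{2m}\sum_x|Y_x|\le\frac12$. A given point is sampled exactly once with probability $(1-1/m)^{m-1}\ge1/3$, so $\E G\ge1/6$. With $P=\Pr(G\ge1/12)$ we get $\frac16\le\frac12P+\frac1{12}(1-P)$, that is, $P\ge1/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that the right side of \eqref{eq:main} is finite. Fix $S$. We bound $r_S(\ell\circ\cF)$ and then apply (F1).

\medskip\noindent
\textbf{Step 1: Fix the masks.} By (F3) and $\binom Tk\le(eT/k)^k$, the routers produce at most $e^\Lambda$ sequences $\mu$ of masks on $S$. Let $\cA_\mu$ be the routers producing $\mu$, and $\cF_\mu$ the mixtures built from them. Lemma~\ref{lem:union} below, with $b=1/2$, and then (F2) give
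\begin{equation}\label{eq:one}
r_S(\ell\circ\cF)\le C\max_\mu r_S(\cF_\mu)+\sqrt{\frac{\Lambda}{2m}} .
\end{equation}

\noindent
\textbf{Step 2: Reduce to one expert per point.} Let $t_1,\dots,t_T$ be independent exponential variables of rate $1$. The variables $t_j/a(x)_j$ are independent exponentials whose rates $a(x)_j$ sum to $1$, with $t_j/0=\infty$. The $j$th is therefore the smallest with probability $a(x)_j$, and
\[
\sum_ja(x)_j\,h_j(x)=\E_t\,h_{\pi_{a,t}(x)}(x).
\]
Let $\cF_{\mu,t}$ be the class of functions $x\mapsto h_{\pi_{a,t}(x)}(x)$ with $a\in\cA_\mu$ and $h_1,\dots,h_T\in\cH$. The law of $t$ is the same for all routers, so moving $\E_t$ outside the supremum gives
\[
r_S(\cF_\mu)\le\sup_t\,r_S(\cF_{\mu,t}).
\]
(It suffices to do this for one near-maximizer for each of the $2^m$ sign vectors, so measurability in $t$ is not an issue.)

For an assignment $\pi\in[T]^m$, put $V_\pi=\{(h_{\pi_i}(x_i))_{i\le m}:h_1,\dots,h_T\in\cH\}$. For fixed $\mu$ and $t$, the maps $\pi_{a,t}$ have $k$ possible values at each sample point, and their Natarajan dimension on the sample is at most $d_W$. By (F3), the value vectors of $\cF_{\mu,t}$ form a union of at most $(mk^2)^{d_W}$ sets $V_\pi$. Lemma~\ref{lem:union} with $b=B$ gives
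\begin{equation}\label{eq:two}
r_S(\cF_\mu)\le\max_\pi r(V_\pi)+B\sqrt{\frac{2d_W\log(mk^2)}m}.
\end{equation}
If $d_W=0$, the union has one member, and neither the lemma nor $B$ is needed.

\medskip\noindent
\textbf{Step 3: Sum over the experts.} Let $I_j=\{i:\pi_i=j\}$. The experts are chosen separately, so
\[
m\,r(V_\pi)=\sum_{j=1}^T\E_\sigma\sup_{h\in\cH}\sum_{i\in I_j}\sigma_ih(x_i).
\]
The sum over $I_j$ is the conditional expectation of the sum over all $i$, given $(\sigma_i)_{i\in I_j}$. By Jensen's inequality, the $j$th term is at most $m\,r_S(\cH)$. It is also at most $\rho\sqrt{|I_j|}$, and $\sum_j\sqrt{|I_j|}\le\sqrt{Tm}$. Hence
\begin{equation}\label{eq:three}
r(V_\pi)\le\min\big\{T\,r_S(\cH),\ \rho\sqrt{T/m}\big\}.
\end{equation}

Combine \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, average over $S$, and apply (F1). This gives \eqref{eq:main}, because $2\sqrt{\Lambda/(2m)}\le M$ and $\sqrt{\log(2/\delta)/(2m)}\le M/2$. \qed

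\begin{lemma}[Finite unions]\label{lem:union}
If $V_1,\dots,V_N\subseteq[u-b,u+b]^m$ are nonempty, then
\[
r\Big(\bigcup_qV_q\Big)\le\max_qr(V_q)+b\sqrt{\frac{2\log N}{m}}.
\]
\end{lemma}

\begin{proof}
Translation does not change $r$, so take $u=0$. Let $Z_q=\sup_{v\in V_q}\frac1m\sum_i\sigma_iv_i$. Flipping one sign changes $Z_q$ by at most $2b/m$. By Jensen's inequality and (F4), for every $\lambda>0$,
\[
\E\max_qZ_q\le\frac1\lambda\log\sum_q\E e^{\lambda Z_q}
\le\max_q\E Z_q+\frac{\log N}\lambda+\frac{\lambda b^2}{2m}.
\]
Take the infimum over $\lambda$.
\end{proof}

\paragraph{Remark on When the Claim Holds:}
Suppose that the input and the mask determine the weights, and put $\kappa=\sup_{a\in\cA}\sum_j\sup_xa(x)_j$. All routers in $\cA_\mu$ then agree on $S$. Splitting the supremum over the experts and applying (F2) to the maps $z\mapsto a(x_i)_j\,z$ gives $r_S(\cF_\mu)\le\kappa\,r_S(\cH)$. Step 1 and (F1) alone now yield the bound $2C\kappa\cR_m(\cH)+\frac32M$. For such routers the Claim therefore holds as stated whenever $\kappa=O(1)$. For example, uniform weights have $\kappa\le T/k$.

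\subsection{Proof of Lemma~\ref{lem:router}}\label{app:nn}

Consider the binary functions
\[
(x,i,j,\theta)\mapsto\mathbf 1\{g(x)_i-g(x)_j>\theta\},
\]
indexed by the network $g$. A binary class with $p$ real parameters that can be evaluated with $\tau$ arithmetic operations, comparisons and output steps has VC dimension at most $4p(\tau+2)$ \cite[Theorem 8.4]{ab}. Here $\tau=O(p)$, so the VC dimension is $O(p^2)$.

It remains to show that, at each point $x$ of a shattered set, a single query $(x,i,j,\theta)$ distinguishes the two labels. These queries then form a VC-shattered set of the same size.

For $d_N$, the labels are two distinct $k$-sets. From each, take an index that is absent from the other, and name these indices $i>j$. A router with one of the two masks selects $i$ exactly when $g(x)_i-g(x)_j>0$.

For $d_W$, the labels are two indices $i>j$ in the common mask. A router with $\pi_{a,t}(x)\in\{i,j\}$ has $\pi_{a,t}(x)=i$ exactly when $g(x)_i-g(x)_j>\log(t_i/t_j)$. \qed

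\end{document}
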